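# Decentralized State Estimation From Local Statistics With Near-Optimal Worst-Case Tolerance to Local Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error-tolerant state estimation for a finite discrete event system whose observation sites (OSs) report to a coordinator. Existing estimators have each OS transmit its whole recorded sequence, and then search through the interleavings of these sequences. We show that neither step is needed for worst-case guarantees against a linear number of local errors. Fix the system, the error costs and $\eta>0$, and assume that every observable symbol can be inserted and deleted at finite cost. We construct a deterministic protocol in which an OS that has recorded $\kappa$ symbols sends $\log_2\log_2\kappa+O(1)$ bits, and the coordinator performs $O(1)$ arithmetic operations. Its estimate contains the exact estimate. It is in turn contained in the exact estimate for some observation with the same sequence lengths, when the cost budget is raised by $\eta$ times the total length. This holds for any number of OSs and any sharing of events, and also for global errors if no event is shared. The message length is optimal up to the additive constant when $\eta<1/4$. For global errors with a shared event, and for replacement errors alone, the statement is false: we give a system that tolerates a linear number of errors but requires deterministic messages of linear length. The constants in the protocol are computable but very large.

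## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal I$ | $\{1,\dots,m\}$, indices of the OSs |
| $\tau$ | Tuple of recorded sequences (SI-state) |
| $\kappa_i$, $n$ | Length of the $i$-th sequence, and total length |
| $d$ | Insertion–deletion distance |
| $D_\tau$, $\hat D$ | Least-cost matrix, and the coordinator's substitute for it |
| $G_w$ | Weighted system |
| $\Pi(\tau)$ | Profile of $\tau$ |
| $Z(\mu)$ | Layout of an integer measure $\mu$ |
| $\nu(w)$ | Window measure of a word $w$ |

## I. Introduction

Large engineered systems are usually monitored from several places at once, through channels that are slow and not fully trusted. What a coordinator can know about such a system is limited by the data that the monitors can send and by the time available for combining it.

For discrete event systems (DESs), two kinds of architecture have been studied. In the first, each observation site (OS) sends a decision from a small alphabet [2], [3]. This is cheap, but it can lose information that the OSs hold jointly [3]. Yin [4] shows that it is undecidable whether binary messages suffice under an exclusive-or fusion rule. In the second architecture, each OS sends everything that it has recorded [5]. Nothing is lost, although Tripakis [6] shows that it is undecidable whether the records determine a given regular property. If the $m$ records have lengths $\kappa_1,\dots,\kappa_m$, the coordinator explores up to $\prod_i(\kappa_i+1)$ tuples of positions, much as in the membership algorithm for trace languages [7].

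Corrupted records make the task harder. Li *et al.* [8] treat cost-bounded insertions, deletions and replacements at a single site. Sun, Hadjicostis and Li [1] treat the decentralized case. They distinguish *global* errors, which occur before the event stream is projected to the OSs, from *local* errors, which affect each OS separately. For a fixed system and a cost budget proportional to the total length $n$, their best bound on the running time is $O(n^{m+1})$.

In this paper, we ask how much of this communication and computation is needed to obtain the same *guarantees*. A typical guarantee says that the estimate never contains both a faulty and a fault-free state, as long as the error cost stays within budget. We show that, under local errors, a few statistics of each record give every guarantee of this kind, at the price of an arbitrarily small loss in the tolerated error rate.

The contributions are as follows. The first two assume that every symbol can be inserted and deleted at finite cost, and that the errors are local, or are global with no shared event.

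First, we prove a structural result (Theorem 1). Among long observations with given substring statistics, each state may have its own cheapest observation. We construct a single observation that is nearly as cheap for all states at once. Any ambiguity left by the statistics is therefore an ambiguity that the exact estimator also has, on that observation.

Second, we derive a protocol with messages of $\log_2\log_2\kappa_i+O(1)$ bits and a constant number of operations at the coordinator (Theorem 2). For long observations, it can be tuned to any error rate below the limit for the exact estimator (Corollary 2). If synchronization is triggered by a known length threshold, a fixed finite message alphabet suffices.

Third, we give lower bounds for deterministic protocols (Theorems 3 and 4). The message length is optimal up to a constant, the loss in rate cannot be zero, and the worst-case comparison cannot be made observation by observation. For global errors with a shared event, linear communication can be necessary. Thus the two error types of [1] differ exponentially, or more, in their communication needs.

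For a single sequence, related results are known. Regular languages are testable with a constant number of queries [9], and substring statistics approximate the edit distance *with block moves* [10]. These results do not extend directly to several sequences. A system can force two records to be copies of each other, and ordinary edit distance cannot be approximated from a constant number of queries [11]. Our proof uses substring statistics as in [10] and a regularity argument for words as in [12]. The cyclic concatenations in Lemma 2 are in the spirit of the constructions for the $\bar f$-metric in ergodic theory [13]. To our knowledge, Theorem 1 and its consequences for estimation are new.

## II. Preliminaries

### A. System Model

The system is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,Q_0)$, with $\delta$ extended to strings as usual. The empty string is $\epsilon$. We write $d(w,w')$ for the least number of symbol insertions and deletions that turn $w$ into $w'$. This distance is subadditive under concatenation. It does not increase under a morphism that maps each letter to a letter or to $\epsilon$.

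### B. Decentralized Information Processing

OS $O_i$, $i\in\mathcal I=\{1,\dots,m\}$, observes the events in $\Sigma_i\subseteq\Sigma$ through the natural projection $P_i$. The sets $\Sigma_i$ may overlap. Their union is $\Sigma_{\mathcal I}$, with projection $P_{\mathcal I}$.

At a synchronization, the OSs hold a tuple $\tau=(\tau^{(1)},\dots,\tau^{(m)})$ with $\tau^{(i)}\in\Sigma_i^*$. Following [1], we call it a synchronization information state (SI-state). We put $\kappa_i=|\tau^{(i)}|$, $|\tau|=\sum_i\kappa_i$ and $d(\tau,\tau')=\sum_i d(\tau^{(i)},\tau'^{(i)})$.

**Convention.** As in [1], errors occur before recording, and messages reach the coordinator intact. The system, the OSs and the error costs are fixed. Inequalities between matrices are entrywise.

## III. Error Model and Least-Cost Estimates

We use the error relation matrices (ERMs) of [1]. An ERM $[R]$ is indexed by an alphabet together with $\epsilon$. It has zero diagonal and entries in $\mathbb Z_{\ge0}\cup\{\infty\}$. The entries $[R]_{\sigma,\epsilon}$, $[R]_{\epsilon,\sigma}$ and $[R]_{\sigma,\sigma'}$ are the costs of deleting, inserting and replacing a symbol. A sequence is tampered with by keeping, deleting or replacing each of its symbols and inserting further symbols. The costs add.

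**Definition 1 (Least-cost matrix).** For $q,q'\in Q$, let $D_\tau(q,q')$ be the minimum, over strings $u$ with $q'\in\delta(q,u)$, of the following cost.

- *Local errors:* the total cost of turning each $P_i(u)$ into $\tau^{(i)}$, under an ERM $[R_i]$ on $\Sigma_i$.
- *Global errors:* the cost of turning $P_{\mathcal I}(u)$ into some $\omega$ with $P_i(\omega)=\tau^{(i)}$ for all $i$, under an ERM $[R]$ on $\Sigma_{\mathcal I}$.

With budget $c$ and previous estimate $Q'$, the exact estimate is
$$\mathcal E^c(\tau,Q')=\{q'\mid D_\tau(q,q')\le c\text{ for some }q\in Q'\}.$$
These are the states that appear in the error-tolerant estimates of [1].

**Assumption 1.** Every insertion and every deletion has finite cost. The errors are local, or they are global and the sets $\Sigma_i$ are pairwise disjoint.

Replacement costs are unrestricted. Let $\Lambda\ge1$ bound the finite ERM entries.

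The *weighted system* $G_w$ has state set $Q$. Its transitions, called *steps*, have a cost and output at most one symbol at each OS. There is a step for each transition of $G$ and each finite-cost way of keeping, deleting or replacing its event (separately at each OS, for local errors). There is also a self-loop at every state for each insertion. This is the modified system of [1] with the costs placed on the transitions.

For a path $\rho$, let $\operatorname{out}_i(\rho)$ be its output at $O_i$. Then $D_\tau(q,q')$ is the least cost of a path from $q$ to $q'$ with output $\tau$.

**Lemma 1.** Under Assumption 1, $D_{\tau}\le D_{\tau'}+\Lambda\,d(\tau,\tau')$. Every finite entry of $D_\tau$ is at most $\Lambda(|\tau|+m|Q|)$.

All proofs are in the Appendix.

## IV. State Estimation From Local Statistics

In a *protocol*, each $O_i$ sends one binary string that depends only on $\tau^{(i)}$. From these strings the coordinator computes a matrix $\hat D$ with entries in $[0,\infty]$. It then forms its estimate $\hat{\mathcal E}^c$ with $\hat D$ in place of $D_\tau$.

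**Problem 1.** Given $\eta\ge0$, find a protocol with short messages that is *$\eta$-faithful*, meaning that for every SI-state $\tau$:

- **(F1)** $\hat D\le D_\tau$.
- **(F2)** There is an SI-state $\tau^*$, with $|\tau^{*(i)}|=|\tau^{(i)}|$ for all $i$, such that $D_{\tau^*}\le\hat D+\eta|\tau|$.

Condition (F1) says that no possible state is missed. Condition (F2) says that the states reported together really can be confused, all on one observation, at slightly higher cost.

### A. Profiles and Dominating SI-States

**Definition 2 (Profile).** Fix integers $k,N\ge1$. The *$k$-gram* at a position of a word is the factor of length $k$ that starts there, truncated at the end of the word. Position $x$ of $\tau^{(i)}$ lies in *cell* $\lceil Nx/\kappa_i\rceil$. The profile $\Pi(\tau)$ is the probability vector whose $(i,j,z)$ entry is the number of positions in cell $j$ of $\tau^{(i)}$ with $k$-gram $z$, divided by $|\tau|$.

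A profile records no joint statistics of different OSs. The following theorem is the core of the paper.

**Theorem 1.** Under Assumption 1, for every rational $\eta>0$ one can compute integers $k,N,n_0$ and a rational $\beta>0$ with the following property. For every $\tau$ with $|\tau|\ge n_0$, there is $\tau^*$ with the same sequence lengths such that
$$\frac{D_{\tau^*}}{|\tau^*|}\le\frac{D_{\tau'}}{|\tau'|}+\eta$$
for **every** $\tau'$ with $|\tau'|\ge n_0$ and $\|\Pi(\tau')-\Pi(\tau)\|_1\le\beta$.

We build $\tau^*$ from the profile and the lengths alone. Given a path that explains some $\tau'$, we cut it into short segments and reassemble them into a path that nearly explains $\tau^*$. The difficulty is that one ordering of the segments must fit all OSs at once, and the same $\tau^*$ must fit all paths. Three lemmas resolve this.

The first gives a word that hardly changes when its letters are renamed.

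**Lemma 2.** For every finite alphabet $\Omega\neq\emptyset$ and every $\gamma>0$, there is a nonempty word $W$, with all letters equally frequent, such that $d(W,gW)\le\gamma|W|$ for every permutation $g$ of $\Omega$.

The second arranges any multiset as a word, in a way that respects both relabeling and repetition. All measures below are finitely supported, and $|\mu|$ denotes total mass. For a map $\varphi$, the image measure $\varphi_*\mu$ omits the mass that is sent to $\epsilon$.

**Lemma 3 (Layouts).** For every $K\ge1$ one can compute an integer $M\geq 1$ with the following property. Each nonnegative integer measure $\mu$ with $|\mu|\le K$ can be assigned a word $Z(\mu)$ over its support so that:

1. each letter $x$ occurs exactly $M\mu(x)$ times in $Z(\mu)$;
2. $d(\varphi(Z(\mu)),Z(\varphi_*\mu))\le M$ for every map $\varphi$ that renames, merges or erases letters;
3. $d(Z(a\mu),Z(\mu)^a)\le M$ for every integer $a\ge0$ with $a|\mu|\le K$.

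The third cuts a path into segments in a way that does not depend on how fast each OS is recording. For this we choose the segment length uniformly on a logarithmic scale.

For real $x\le y$, let $w(x,y]$ be the factor of $w$ formed by its positions in $(x,y]$. Given an integer $J\ge2$, put
$$A=2^J,\qquad k_0=A^3,\qquad k=A^{A^6+3}.\tag{1}$$

**Definition 3 (Window measure).** For a word $w$, let $\nu(w)$ be the measure on nonempty words given by
$$\nu(w)=\frac1{\ln(k/k_0)}\int_{k_0}^{k}\int_{\mathbb R}\mathbf 1_{w(x,\,x+\ell]}\;dx\,\frac{d\ell}{\ell^2},$$
where $\mathbf 1_y$ is the unit mass at $y$.

The measure $\nu(w)$ is supported on factors of length at most $k$. Each position of $w$ is covered with total weight exactly $1$, and
$$|\nu(w)|\le(|w|+k)/k_0.\tag{2}$$

For a signed measure $\mu$ on nonempty words, define the *transport norm*
$$\|\mu\|=\max_F\sum_yF(y)\mu(y),$$
where $F$ ranges over functions with $F(\epsilon)=0$ and $|F(y)-F(y')|\le d(y,y')$. It is at most $\operatorname{len}(\mu):=\sum_y|y|\,|\mu(y)|$.

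**Lemma 4.** Let $\varphi$ be a morphism that maps each letter to a letter or to $\epsilon$. For every word $v$,
$$\|\varphi_*\nu(v)-\nu(\varphi(v))\|\le C_0|v|/J+C_J,$$
where $C_0$ is absolute and $C_J$ is computable from $J$.

### B. The Protocol

Take $k,N,\beta,n_0$ from Theorem 1 applied to $\eta/3$. Put
$$L_{\max}=\Lambda(1+m|Q|),\qquad\zeta=\min\{\beta/10,\ \eta/(3L_{\max})\}.$$
Fix a finite set of rational vectors that contains a point within $\ell_1$-distance $\zeta$ of every probability vector indexed like a profile. For each point $\hat\Pi$ of this set, let
$$\lambda_{\hat\Pi}(q,q')=\inf\Big\{\frac{D_{\tau'}(q,q')}{|\tau'|}\ \Big|\ |\tau'|\ge n_0,\ \|\Pi(\tau')-\hat\Pi\|_1\le\frac\beta2\Big\}.\tag{3}$$
Let $L_{\hat\Pi}$ be $\lambda_{\hat\Pi}$ with its finite entries rounded down to multiples of $\eta/3$. These matrices are computed offline.

**Algorithm 1: Estimation from local statistics**

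*At each $O_i$:*

1. Send a floating-point integer $\hat\kappa_i$ with $(1-\zeta)\kappa_i\le\hat\kappa_i\le\kappa_i$.
2. If $\kappa_i>0$, let $p_i$ be the distribution of the pair (cell, $k$-gram) at a uniformly random position of $\tau^{(i)}$. Send a probability vector $\hat p_i$ from a fixed finite grid with $\|\hat p_i-p_i\|_1\le\zeta$.
3. If $\kappa_i<n_0$, also send $\tau^{(i)}$.

*At the coordinator:*

4. If every sequence was sent, look up $D_\tau$ and return it.
5. Otherwise put $\hat n=\sum_i\hat\kappa_i$, and choose $\hat\Pi$ within $\zeta$ of $((\hat\kappa_i/\hat n)\hat p_i)_{i\in\mathcal I}$.
6. Return $\hat D=\hat n\,L_{\hat\Pi}$.

**Theorem 2.** Under Assumption 1, for every rational $\eta>0$, Algorithm 1 can be constructed effectively and is $\eta$-faithful. There is a computable constant $C$, depending on the system, the OSs, the ERMs and $\eta$, such that:

1. $O_i$ sends at most $\log_2\log_2(\kappa_i+2)+C$ bits;
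2. the coordinator performs at most $C$ arithmetic operations and table lookups.

If all parties know a number $\kappa$ with $\kappa/2\le\max_i\kappa_i\le\kappa$, the messages can be shortened to $C$ bits.

The loss does not accumulate over synchronizations.

**Corollary 1.** Consider successive SI-states $\tau_1,\tau_2,\dots$ with budgets $c_1,c_2,\dots$, and an $\eta$-faithful protocol. There are SI-states $\tau_1^*,\tau_2^*,\dots$, with the same sequence lengths, such that after every synchronization the protocol's estimate

1. contains the exact estimate for $(\tau_j)$ with budgets $c_j$, and
2. is contained in the exact estimate for $(\tau^*_j)$ with budgets $c_j+\eta|\tau_j|$.

Suppose that the exact estimator, with the larger budgets, guarantees a property of its estimates on all observations of the given lengths. If the property passes to subsets, then the protocol guarantees it too. Examples are that the estimate has at most one state, or that it does not mix faulty and fault-free states.

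To state this as a rate, take $Q_1,Q_2\subseteq Q$ and define
$$r^*=\liminf_{n\to\infty}\ \frac1n\min_{|\tau|=n}\ \max_{j=1,2}\ \min_{q\in Q_0,\,q'\in Q_j}D_\tau(q,q').$$
For $r>r^*$, infinitely many $\tau$ are consistent with both sets under the budget $r|\tau|$. No coordinator can then tell the sets apart, whatever the OSs send.

**Corollary 2.** Under Assumption 1, let $r<r^*$ and run Algorithm 1 with $\eta<r^*-r$. For all sufficiently long $\tau$ and all budgets $c\le r|\tau|$, the estimate contains every possible state and meets at most one of $Q_1$ and $Q_2$.

**Example 1.** Let $\Sigma_1=\{a_0,a_1\}$ and $\Sigma_2=\{b_0,b_1\}$. The system moves unobservably from $q_0$ to $q_1$ or $q_2$. State $q_1$ has the cycles $a_0b_0$ and $a_1b_1$, and state $q_2$ has the cycles $a_0b_1$ and $a_1b_0$. So $O_2$ records a copy of the bits of $O_1$ in one mode and their complement in the other.

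For a long random bit string, the two modes give nearly the same profile. Algorithm 1 then reports both modes, although the exact estimator with budget zero does not. No worst-case tolerance has been lost, because the string $0101\cdots01$ differs from its complement by only two errors. Theorem 1 says that a dominating observation exists in every system that satisfies Assumption 1. ∎

## V. Lower Bounds and Global Errors

The first result shows that the form of Theorem 2 is forced.

**Theorem 3.** Consider local errors with unit-cost insertions and deletions and no replacements. Each of the following holds for some system with two OSs.

1. In every $\eta$-faithful protocol with $\eta<1/4$, and for every $\kappa\ge2$, some sequence of length at most $\kappa$ produces a message of more than $\log_2\log_2\kappa-2$ bits.
2. Every $0$-faithful protocol needs messages of linear length.
3. Every $\frac1{20}$-faithful protocol that satisfies (F2) with $\tau^*=\tau$ needs messages of linear length.

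The second result shows that neither part of Assumption 1 can simply be dropped. Modify Example 1 by appending to each cycle an event $s$ that both OSs observe.

**Theorem 4.** Consider the modified system under either

- global errors, with all insertions, deletions and replacements of unit cost, or
- local errors, with unit-cost replacements and no insertions or deletions.

Then every SI-state satisfies
$$\max\{D_\tau(q_0,q_1),D_\tau(q_0,q_2)\}\ge|\tau|/28.\tag{4}$$
Nevertheless, every $\frac1{100}$-faithful protocol needs messages of linear length.

In both error models of Theorem 4, the records stay aligned with each other, so a system can store its mode in their correlation. Local insertions and deletions let an attacker shift the records against each other. By Theorem 1, any distinction that survives a linear number of such errors is already visible in the separate statistics.

## VI. Discussion and Comparison

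Table I compares the two approaches under local errors, for a fixed system and a fixed $\eta$.

**Table I. Cost of one synchronization**

| | Exact estimator [1] | Algorithm 1 |
|---|---|---|
| Message of $O_i$ | The whole sequence | $\log_2\log_2(\kappa_i+2)+O(1)$ bits |
| Coordinator, budget $c\geq 1$ | $O(c\prod_i(\kappa_i+1))$ operations | $O(1)$ operations |
| Tolerated rate | Every $r<r^*$ | Every $r<r^*-\eta$ |
| Estimate for a given $\tau$ | Exact | A superset |
| ERMs | Arbitrary | Finite insertion and deletion costs |

The comparison is asymptotic. By (1), the window length is doubly exponential in $J$, which is proportional to $1/\eta$. The other constants are towers of exponentials of fixed height. Algorithm 1 establishes what is possible, and we do not propose it for use with these parameters.

**Remark 1.** An OS can compute $p_i$ in one pass over its record. It can also estimate $p_i$ by sampling. A constant number of random windows gives the required accuracy with any fixed probability less than one. For each fixed $\tau$, (F1) and (F2) then hold with high probability, and the OS reads only a constant number of symbols.

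## VII. Conclusion

We have shown that, under local errors with finite insertion and deletion costs, a coordinator can match the worst-case tolerance of the exact estimator, up to any fixed loss in rate, from separate substring statistics. Messages of doubly logarithmic length suffice and are in general necessary. For global errors with shared events, deterministic protocols can need linear communication. We leave open whether randomized or interactive protocols avoid this, and whether the constants can be made practical.

## Appendix

### Proof of Lemma 1

Take a path with output $\tau'$. To insert an output symbol, add an insertion loop. To delete one, drop the loop that produced it, or change the step that produced it so that it deletes its event at that OS. Under Assumption 1, each change costs at most $\Lambda$ and leaves the other outputs unchanged. This proves the inequality.

If $q'$ is reachable from $q$, it is reachable by an error-free path with at most $m|Q|$ output symbols. Applying the inequality to the output of this path gives the second claim. ∎

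### Proof of Lemma 2

Let $\mathfrak S$ be the permutation group of $\Omega$, and put $\Delta(W)=\sum_{g\in\mathfrak S}d(W,gW)/|W|$. Given $W$, choose $h\in\mathfrak S$ that maximizes $d(W,hW)$, and let $r$ be its order. For an integer $e\geq 1$, put
$$W'=\big(W\cdot hW\cdots h^{r-1}W\big)^e.$$
The word $hW'$ is obtained from $W'$ by moving the prefix $W$ to the end. Hence $d(W',hW')\le2|W|$. For any $g$, comparing the words factor by factor gives
$$d(W',gW')\le e\sum_{t=0}^{r-1}d(W,h^{-t}gh^tW).$$
Conjugation by $h^t$ permutes $\mathfrak S\setminus\{h\}$. Summing over $g\ne h$ and dividing by $|W'|=er|W|$, we get
$$\Delta(W')\le\Delta(W)-\frac{d(W,hW)}{|W|}+\frac2e\le\Big(1-\frac1{|\mathfrak S|}\Big)\Delta(W)+\frac2e.$$

Start with a word that lists each letter once, and iterate with $e>4|\mathfrak S|/\gamma$. The letters stay equally frequent, and eventually $\Delta\le\gamma$. ∎

### Proof of Lemma 3

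Let $S$ be the set of products $\prod_{p\le K}p^{e_p}$ over primes $p$, with $0\le e_p<2K^2$. For $1\le a\le K$,
$$|S\,\triangle\,aS|\le\frac{2|S|\log_2K}{2K^2}\le\frac{|S|}{K}.\tag{5}$$
The largest element $L$ of $S$ is a multiple of all the others.

Apply Lemma 2 with $|\Omega|=KL$ and $\gamma=1/(KL)$. If each letter occurs $M_0$ times in $W$, then $d(W,gW)\le M_0$ for all $g$.

For each integer measure $\mu$ with $|\mu|\le KL$, fix a map that sends $\mu(x)$ letters of $\Omega$ to each $x$ and erases the rest. Let $Y(\mu)$ be the image of $W$ under this map. Any two maps with the same fiber sizes differ by a permutation of $\Omega$. Therefore
$$d(\varphi(Y(\mu)),Y(\varphi_*\mu))\le M_0.\tag{6}$$

For $|\mu|\le K$, consider the pairs $(y,s)$ with $s\in S$ and $y\in s\mathbb Z\cap(0,L]$, in lexicographic order. Let $Z(\mu)$ be the concatenation of the words $Y(s\mu)$, one for each pair. Put $M=|S|LM_0$.

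Each $s$ contributes $L/s$ factors, each with $sM_0\mu(x)$ copies of $x$. This proves 1). There are at most $|S|L$ factors, so (6) proves 2).

For 3), we may assume $a\ge1$ and $\mu\ne0$. Since every $s\in S$ divides $L$, the word $Z(\mu)^a$ is the concatenation of the $Y(s\mu)$ over
$$s\in S,\qquad y\in s\mathbb Z\cap(0,aL].$$
The substitution $(y,s)\mapsto(ay,as)$ preserves the order. It shows that $Z(a\mu)$ is the same concatenation with $aS$ in place of $S$. The two words become equal when the factors with $s\in S\triangle aS$ are deleted. Each such $s$ accounts for $aLM_0|\mu|\le KLM_0$ letters, so (5) proves 3). ∎

### Proof of Lemma 4

In this proof $C_J$ denotes any constant computable from $J$, and the $O(\cdot)$ constants are absolute.

Put $w=\varphi(v)$. For integer $s$, let $t(s)$ be the length of the image of the first $s$ letters of $v$. Extend $t$ linearly between integers, and as a constant outside $[0,|v|]$. Then $0\le t'\le1$, and
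$$\varphi(v(s,s'])=w(t(s),t(s')].$$
Fix $F$ as in the definition of the norm, and put $f(x,y)=F(w(x,y])$. Then
$$|f(x,y)-f(x',y')|\le|x-x'|+|y-y'|+2.\tag{7}$$

For $b=3,\dots,A^6+2$ and a nondecreasing function $u$, define
$$I_b(u)=\frac1{\ln A}\int_{A^b}^{A^{b+1}}\int_{\mathbb R}f(u(s),u(s+\ell))\,ds\,\frac{d\ell}{\ell^2}.$$
The integral of $F$ against $\varphi_*\nu(v)$ is the average of $I_b(t)$ over $b$. Its integral against $\nu(w)$ is the average of $I_b(\mathrm{id})$. Let $t_b$ be the linear interpolation of $t$ at the multiples of $A^b$.

*Step 1: Replacing $t$ by $t_{b+2}$.* The integrands vanish unless $s$ is within $C_J$ of $[0,|v|]$. By (7),
$$|I_b(t)-I_b(t_{b+2})|\le2A^{-b}\big(\|t-t_{b+2}\|_{L^1}+|v|\big)+C_J.$$
We have $|t-t_{b-1}|\le A^{b-1}$ pointwise. Also, $t_{b-1}-t_{b+2}$ vanishes at the multiples of $A^{b+2}$. Hence the right side is at most
$$2A^2\,\|t'_{b-1}-t'_{b+2}\|_{L^1}+4|v|/A+C_J.\tag{8}$$

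The slopes $t'_b$ are averages of $t'$ over nested grids, so their successive differences are orthogonal in $L^2$. This gives $\sum_b\|t'_{b-1}-t'_{b+2}\|_{L^2}^2\le3|v|$. By the Cauchy–Schwarz inequality, the average over $b$ of the $L^1$ norm in (8) is at most $2(|v|+C_J)/A^3$. So the average of (8) is $O(|v|/A)+C_J$.

*Step 2: Changing variables.* Let $I$ be a grid interval of length $A^{b+2}$ on which $t_{b+2}$ has slope $a$. Its image $I'$ has integer endpoints and length $a|I|$.

For $s\in I$, replace $t_{b+2}(s+\ell)$ by $t_{b+2}(s)+a\ell$. This changes the integrand only on a set of measure at most $\ell$, and there by at most $3\ell$. The contribution of $I$ thus changes by at most $3|I|/A$.

If $a=0$, the new contribution is zero. If $a>0$, substitute $x=t_{b+2}(s)$ and $\ell'=a\ell$. The factors of $a$ cancel, and the contribution becomes
$$\frac1{\ln A}\int_{aA^b}^{aA^{b+1}}\int_{I'}f(x,x+\ell')\,dx\,\frac{d\ell'}{\ell'^2}.$$
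This is the contribution of $I'$ to $I_b(\mathrm{id})$, except for the range of $\ell'$. The two ranges differ by a set of measure at most $2\ln(1/a)$ with respect to $d\ell'/\ell'$. Moreover, $\int_{I'}|f(x,x+\ell')|\,dx\le\ell'|I'|$. So the two contributions differ by at most
$$\frac{2a\ln(1/a)\,|I|}{\ln A}\le\frac{|I|}{\ln A}.$$

The intervals $I'$ tile $[0,|w|]$, and the part of $I_b(\mathrm{id})$ with $x<0$ is at most $C_J$ in absolute value. Summing over the intervals $I$ near $[0,|v|]$ gives
$$|I_b(t_{b+2})-I_b(\mathrm{id})|=O(|v|/J)+C_J.$$
Together with Step 1, this proves the lemma. ∎

### Proof of Theorem 1

The $O(\cdot)$ constants in this proof are computable from the system, the OSs and the ERMs. They do not depend on $J$. We prove the inequality with $O(1/J)$ in place of $\eta$, and then take $J$ large.

*Step 0: Parameters.* Take $k_0$ and $k$ from (1). Let $\Gamma$ bound the number of nonempty words of length at most $k$, both over $\Sigma_{\mathcal I}$ and over the steps of $G_w$. Put
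$$\beta=\frac1J,\quad H=4m^2\Gamma J^2,\quad N=J^H,\quad T=JNk\Gamma,\quad K=3|Q|T.$$
Let $M$ and $Z$ come from Lemma 3 for this $K$. With $C_J$ from Lemma 4, choose an integer $n_0\ge\max\{JMT,\ JN(C_J+k)\}$.

Window measures are essentially linear in $k$-gram counts. For a $k$-gram $z$, let $\nu_z$ be the part of $\nu(z)$ that comes from $x\in[0,1)$. Then $\operatorname{len}(\nu_z)\le1$, with equality if $|z|=k$. For a vector $\theta$ indexed by $k$-grams, put $\mathcal N\theta=\sum_z\theta(z)\nu_z$. Then $\|\mathcal N\theta\|\le\|\theta\|_1$.

If $w'$ is a factor of $w$, and $\theta$ counts the $k$-grams of $w$ that start in $w'$, then
$$\|\nu(w')-\mathcal N\theta\|\le3k.\tag{9}$$
Indeed, the measures differ only through the windows with $x<0$ and those that start in the last $k$ positions of $w'$.

*Step 1: A resolution at which $\tau$ is homogeneous.* Let $n=|\tau|\ge n_0$. For $0\le r\le H$, group the cells of each sequence into $J^r$ consecutive groups, each with the same number of cells. Define a step function $\phi_r$ on $\mathcal I\times[0,1]$. Its value on the $j$-th of $J^r$ equal intervals is $J^r/n$ times the $k$-gram count vector of group $j$.

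These values have $\ell_1$-norm at most $2$, and $\phi_r$ is a local average of $\phi_{r+1}$. By orthogonality, some $r<H$ satisfies $\|\phi_{r+1}-\phi_r\|_{L^2}^2\le4m/H$. By the Cauchy–Schwarz inequality, the $L^1$ norm of this difference, with the $\ell_1$-norm on values, is at most $2m\sqrt{\Gamma/H}=1/J$.

Fix this $r$. Call the groups at level $r$ *blocks*, and those at level $r+1$ *sub-blocks*. Each block has $J$ sub-blocks. Let $\theta_{i,b}$ be the count vector of block $b$ of $\tau^{(i)}$, divided by $Jn$. Let $b(j)$ be the block that contains sub-block $j$.

Now let $\tau'$ be as in the theorem, with $n'=|\tau'|$. Divide it into blocks and sub-blocks in the same way. Let $\psi_{i,j}$ be the count vector of its sub-block $j$ at $O_i$, divided by $n'$. The choice of $r$ and the closeness of the profiles give
$$\sum_{i,j}\|\psi_{i,j}-\theta_{i,b(j)}\|_1\le2/J.\tag{10}$$

*Step 2: Construction of $\tau^*$.* Let $\mu_{i,b}=\lfloor T\,\mathcal N\theta_{i,b}\rfloor$, rounded entrywise. Here and below, rounding changes a measure by one whose $\operatorname{len}$ is at most $k\Gamma=T/(JN)$. Note that $J|\mu_{i,b}|\le T$.

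The letters of $Z(\mu_{i,b})$ are themselves words. Write $\operatorname{cat}$ for the operation of concatenating such letters, and put
$$X_{i,b}=\operatorname{cat}Z(\mu_{i,b}),\qquad e=\lfloor n/(MT)\rfloor,\qquad U=eMT.$$
Thus $n(1-1/J)\le U\le n$. Define
$$\tau^{\circ(i)}=X_{i,1}^{eJ}\,X_{i,2}^{eJ}\cdots X_{i,J^r}^{eJ}.$$

By Lemma 3.1), $|X_{i,b}|=M\operatorname{len}(\mu_{i,b})$. Fewer than $k$ of the $k$-grams of $\tau^{(i)}$ are truncated. It follows that $|\tau^{\circ(i)}|=\kappa_i+O(n/J)$. Delete or append symbols to obtain $\tau^*$ with lengths exactly $\kappa_i$. Then $d(\tau^*,\tau^\circ)=O(n/J)$. The construction does not depend on $\tau'$.

*Step 3: Cutting a path.* Fix $q,q'$ with $D_{\tau'}(q,q')<\infty$. Take a least-cost path $\rho$ from $q$ to $q'$ with output $\tau'$. Costs are nonnegative, so we may remove all cycles without output. Then $|\rho|\le2|Q|n'$.

Call a step of $\rho$ a *bridge* if it joins different strongly connected components of $G_w$. There are fewer than $|Q|$ bridges. Set them aside, and also cut $\rho$ after every step that outputs the last symbol of a block. This leaves $O(J^r)$ *pieces*. Each piece $v$ lies in one component, and $\operatorname{out}_i(v)$ lies in one block, which we denote by $b(v,i)$. If this output is empty, the block may be chosen arbitrarily.

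A sub-block is *assigned* to $v$ if it is nonempty and $v$ outputs all its symbols. Let $a_{v,i}\le J$ be the number of sub-blocks at $O_i$ assigned to $v$.

A nonempty unassigned sub-block contains the output of a bridge or a boundary between pieces. There are $O(J^r)$ of these, each with at most $n'J^{-r-1}+1$ symbols. So the unassigned sub-blocks hold $O(n'/J)$ symbols in total. By (10),
$$\sum_{(i,j)\text{ unassigned}}\|\theta_{i,b(j)}\|_1=O(1/J).\tag{11}$$
Using (9), (10) and the choice of $n_0$, we also get
$$\sum_{v,i}\Big\|\frac{\nu(\operatorname{out}_i(v))}{n'}-a_{v,i}\,\mathcal N\theta_{i,b(v,i)}\Big\|=O(1/J).$$

Regard $v$ as a word over the steps, and put $\mu_v=\lfloor T\nu(v)/n'\rfloor$. This is a measure on subpaths of $v$, with $|\mu_v|\le2|Q|T$. Apply Lemma 4 to each piece with $\varphi=\operatorname{out}_i$. There are $O(N)$ pieces and $\sum_va_{v,i}\le N$, so the rounding errors total $O(T/J)$. Hence
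$$\sum_{v,i}\big\|(\operatorname{out}_i)_*\mu_v-a_{v,i}\,\mu_{i,b(v,i)}\big\|=O(T/J).\tag{12}$$

*Step 4: From measures to words.* Fix $v$ and $i$. Write $\mu=(\operatorname{out}_i)_*\mu_v$, $a=a_{v,i}$, $b=b(v,i)$ and $\mu'=a\mu_{i,b}$.

Add mass at $\epsilon$ to both $\mu$ and $\mu'$ so that each has total mass $|\mu|+|\mu'|\le K$. By duality and integrality for the transportation problem, they have an integer coupling $\pi$ with
$$\sum_{y,y'}\pi(y,y')\,d(y,y')=\|\mu-\mu'\|.$$
Let $\operatorname{pr}_1$ and $\operatorname{pr}_2$ be the coordinate maps, which erase a pair when the coordinate is $\epsilon$. By Lemma 3.2) and 3.3), each of the following pairs of words is at distance at most $M$:

- $\operatorname{out}_i(Z(\mu_v))$ and $Z(\mu)$, where $\operatorname{out}_i$ is applied to each letter;
- $Z(\mu)$ and $\operatorname{pr}_1Z(\pi)$;
- $\operatorname{pr}_2Z(\pi)$ and $Z(\mu')$;
- $Z(\mu')$ and $Z(\mu_{i,b})^a$.

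Applying $\operatorname{cat}$ multiplies these distances by at most $k$. By Lemma 3.1), a letter-by-letter comparison shows that $\operatorname{cat}\operatorname{pr}_1Z(\pi)$ and $\operatorname{cat}\operatorname{pr}_2Z(\pi)$ are at distance at most $M\|\mu-\mu'\|$. Therefore
$$d\big(\operatorname{out}_i(\operatorname{cat}Z(\mu_v)),\,X_{i,b}^{\,a}\big)\le M\|\mu-\mu'\|+4kM.\tag{13}$$

*Step 5: The new path.* Replace each piece $v$ by the list of subpaths $Z(\mu_v)^e$. All these subpaths lie in the component of $v$. Join them to each other, and to the two endpoints of $v$, by connecting paths of fewer than $|Q|$ steps. Keep the bridges. The result is a path $\rho^*$ from $q$ to $q'$.

By (2), the number of subpaths used is
$$eM\sum_v|\mu_v|\le U\sum_v\frac{|v|+k}{k_0n'}=O(n/J).$$
So the connecting paths and the bridges contribute $O(n/J)$ to both the cost and the output.

Each step of $v$ has total weight $1$ in $\nu(v)$, and $\mu_v$ was rounded down. Hence the subpaths have total cost at most $U\operatorname{cost}(\rho)/n'$, and
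$$\operatorname{cost}(\rho^*)\le n\,D_{\tau'}(q,q')/n'+O(n/J).\tag{14}$$

Multiply (13) by $e$, sum over $v$ and $i$, and use (12) together with $Nk\le T/J$. The output of $\rho^*$ is then within $O(n/J)$ of the SI-state whose $i$-th sequence is
$$\prod_vX_{i,b(v,i)}^{\,e\,a_{v,i}}.$$
The pieces with $a_{v,i}>0$ visit the blocks in order. So this sequence is obtained from $\tau^{\circ(i)}$ by deleting $e$ copies of $X_{i,b(j)}$ for each unassigned sub-block $j$. Since $e|X_{i,b}|\le U\|\theta_{i,b}\|_1$, (11) shows that $O(n/J)$ symbols are deleted.

Thus the output of $\rho^*$ is within $O(n/J)$ of $\tau^*$. By Lemma 1 and (14),
$$D_{\tau^*}(q,q')\le n\,D_{\tau'}(q,q')/n'+O(n/J).\qquad∎$$

### Proof of Theorem 2

*Faithfulness.* If the coordinator stops in line 4, take $\tau^*=\tau$. Otherwise $n=|\tau|\ge n_0$.

We have $\hat\kappa_i\le\kappa_i$ and $n-\hat n\le\zeta n$. Hence $\sum_i|\hat\kappa_i/\hat n-\kappa_i/n|\le2\zeta$, and
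$$\|\hat\Pi-\Pi(\tau)\|_1\le4\zeta\le\beta/2.$$
So $\tau$ is one of the SI-states in (3), and $\hat D\le n\lambda_{\hat\Pi}\le D_\tau$. This is (F1).

Every $\tau'$ in (3) has its profile within $\beta$ of $\Pi(\tau)$. Take $\tau^*$ from Theorem 1. By Lemma 1, the finite entries of $L_{\hat\Pi}$ are at most $L_{\max}$. Therefore
$$D_{\tau^*}\le n\Big(\lambda_{\hat\Pi}+\frac\eta3\Big)\le nL_{\hat\Pi}+\frac{2\eta n}3\le\hat D+\zeta nL_{\max}+\frac{2\eta n}3\le\hat D+\eta n.$$
This is (F2).

*Resources.* The exponent of $\hat\kappa_i$ takes $\log_2\log_2(\kappa_i+2)+O(1)$ bits. Its mantissa and the rest of the message range over fixed finite sets. The coordinator works with vectors of fixed dimension and with fixed tables.

If $\kappa$ is known, round $\kappa_i$ down to a multiple of $\zeta\kappa/(2m)$ instead. There are boundedly many such multiples. The two inequalities $\hat\kappa_i\le\kappa_i$ and $n-\hat n\le\zeta n$ still hold, and nothing else about $\hat\kappa_i$ was used.

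*Effectiveness.* The table for line 4 is finite and is computed by the exact estimator. To compute $L_{\hat\Pi}$, we must decide, for finitely many rationals $r$, whether some path from $q$ to $q'$ has an output $\tau'$ as in (3) and cost less than $r|\tau'|$.

Build a finite automaton that simulates $G_w$. It remembers the last $k$ output symbols at each OS and guesses nondecreasing cell numbers for them. The cost and the numbers of triples (OS, cell, $k$-gram) are then linear in its transition counts.

By Parikh's theorem [14], the set of transition-count vectors of accepting runs is effectively semilinear. The conditions on the cell sizes, the length, the profile and the cost are formulas of Presburger arithmetic. The question is therefore decidable. ∎

### Proofs of Corollaries 1 and 2

By (F1) and (F2), for all $c$ and $Q'$,
$$\mathcal E^c(\tau,Q')\subseteq\hat{\mathcal E}^c(\tau,Q')\subseteq\mathcal E^{c+\eta|\tau|}(\tau^*,Q').$$
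All three sets are monotone in $Q'$, so Corollary 1 follows by induction.

If the estimate in Corollary 2 met both sets, then $\tau^*$ would be consistent with both at cost at most $(r+\eta)|\tau^*|$. Since $r+\eta<r^*$, this is impossible for long $\tau$. ∎

### Proof of Theorem 3

1\) Let $\Sigma_1=\{a\}$ and $\Sigma_2=\{b\}$. The system moves unobservably from $q_0$ to $q_1$ or $q_2$. State $q_1$ has the cycles $a$ and $aab$, and state $q_2$ has the cycles $b$ and $bba$. The error-free observations are those with $\kappa_1\ge2\kappa_2$ for $q_1$, and those with $\kappa_2\ge2\kappa_1$ for $q_2$.

One error changes $\kappa_1-2\kappa_2$ by at most $2$. So if $\kappa_1\le\kappa_2$, reaching $q_1$ costs at least $|\tau|/4$. The other case is symmetric. By (F2), $\hat D(q_0,q_1)$ and $\hat D(q_0,q_2)$ are never both zero on a nonempty SI-state.

Suppose that $O_1$ sends the same message for the lengths $4^i<4^j$. Let $O_2$ record $2\cdot4^i$ symbols. The two SI-states give the same $\hat D$, and (F1) forces both entries to be zero. Hence the lengths $4^i\le\kappa$ give more than $\frac12\log_2\kappa$ distinct messages, which proves the bound.

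2\) Use the alphabets of Example 1. The system emits pairs $a_xb_y$. It stays at $q_0$ while $x=y$, and moves permanently to $q_1$ at the first mismatch. No SI-state has cost zero for both $q_0$ and $q_1$.

Identify records with bit strings. Suppose that distinct $x,x'\in\{0,1\}^\kappa$ give the same message at $O_1$. Then $(x,x)$ and $(x',x)$ give the same $\hat D$, and (F1) makes $\hat D(q_0,q_0)=\hat D(q_0,q_1)=0$. This contradicts (F2) with $\eta=0$. So there are $2^\kappa$ distinct messages.

3\) Use the same system, with $\kappa=20t$. At most $\binom\kappa t^22^t\le2^{0.63\kappa}$ strings of length $\kappa$ lie within distance $2t$ of a given one. A greedy choice gives at least $2^{0.37\kappa}$ strings at pairwise distance more than $2t$.

If two of them, $x$ and $x'$, share a message, then $\hat D(q_0,q_0)=0$ on $\tau=(x',x)$. But $D_\tau(q_0,q_0)\ge d(x,x')>2t=|\tau|/20$. So all their messages are distinct. ∎

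### Proof of Theorem 4

*Inequality (4) for global errors.* Split a string $\omega$ into *rounds* by cutting after each $s$. The projections of $\omega$ determine the multiset of events in each round. A round has type 1 if its events are $a_x,b_x,s$, and type 2 if they are $a_x,b_{1-x},s$.

Suppose that $\omega$ arises by $t_j$ errors from a string that reaches $q_j$ in $h$ rounds. Each error damages at most two rounds, and $|\omega|\le3h+t_j$. Hence at most $7t_j$ events of $\omega$ lie outside rounds of type $j$.

If $\tau$ has explanations for both modes, with costs $t_1$ and $t_2$, then their rounds have the same sizes and types. No round has both types, so
$$|\tau|\le2|\omega|\le14(t_1+t_2).$$
This proves (4).

*Inequality (4) for local replacements.* Both explanations have $h=|\tau|/4$ rounds. In each round their projections differ in at least one symbol. So $t_1+t_2\ge h$, which again gives (4).

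*The lower bound.* For $x,y\in\{0,1\}^h$, let
$$\tau(x,y)=(a_{x_1}s\cdots a_{x_h}s,\ \ b_{y_1}s\cdots b_{y_h}s),$$
which has length $4h$. Let $d_H$ be the Hamming distance. In both error models, $\tau(x,x)$ has cost zero for $q_1$, and $\tau(x',x)$ has cost at most $h-d_H(x,x')$ for $q_2$.

If $x$ and $x'$ give the same message at $O_1$, these two SI-states give the same $\hat D$. By (F1), (F2) and (4),
$$h/7\le h-d_H(x,x')+4h/100,$$
so $d_H(x,x')<0.9h$.

Kleitman's theorem [15] states that a subset of $\{0,1\}^h$ of diameter at most $2t<h$ has at most $\sum_{j\le t}\binom hj$ elements. Take $h$ divisible by $20$ and $t=0.45h$. Then each message is shared by at most $2^{0.993h}$ strings, so $O_1$ needs at least $2^{0.007h}$ distinct messages. ∎
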